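# LIMITED INDEPENDENCE AND KANTOROVICH RATES FOR EMPIRICAL MEASURES ON THE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1\le p<\infty$, Bobkov and Ledoux showed that the empirical measure $\mu_n$ of an independent sample from a law $\mu$ on the line satisfies $\mathbb E(W_p(\mu_n,\mu))=O(1/\sqrt n)$ exactly when a functional $J_p(\mu)$ is finite. We determine how far independence can be relaxed to $k$-wise independence. Finiteness of $J_p$ guarantees this rate for all $k$-wise independent sequences if and only if $k\ge2\lceil p/2\rceil$. For smaller $k\ge2$, we find the necessary and sufficient condition that replaces it. For $k\ge4$, all $n$, all $1\le p\le\infty$ and every $\mu$ with a finite $p$-th moment, the largest mean distance over $k$-wise independent samples is computed up to absolute constants. For every $k\ge2$, the largest possible loss with respect to independent samples is computed with the same precision. In particular, $k$ must be at least of order $\log\log n$ to preserve the independent rates for all $p$ and $\mu$ at once, and this order suffices.

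*Mathematics Subject Classification.* Primary 60B10, 62G30; Secondary 60E15.

## 1 Introduction

We ask how much independence is needed for the known rates of convergence of one-dimensional empirical measures.

Let $X_1,\dots,X_n$ have a common law $\mu$ on $\mathbb R$, with distribution function $F$ and inverse function $Q=F^{-1}$, and set $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. For independent variables and $1\le p<\infty$, Bobkov and Ledoux [B-L1, Corollaries 3.6 and 5.10] proved that the Kantorovich distance has the standard rate $\mathbb E(W_p(\mu_n,\mu))=O(1/\sqrt n)$ if and only if
$$J_p(\mu)=\int_0^1\big(t(1-t)\big)^{p/2}\,Q'(t)^p\,dt<\infty .$$
For $p=1$, read $dQ(t)$ for $Q'(t)\,dt$. For $p>1$, the value is infinite unless $Q$ is locally absolutely continuous. They also obtained two-sided bounds at fixed $n$ when $p=1$ or $\mu$ is log-concave.

Suppose now only that any $k$ of the variables are independent, where $2\le k\le\infty$ and $k=\infty$ means full independence. For $1\le p\le\infty$, we study
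$$R_{n,k}(\mu)=\sup\,\mathbb E\big(W_p(\mu_n,\mu)\big),$$
the supremum running over all such samples of size $n$ from $\mu$. The answers involve three parameters:
$$q=2\lfloor k/2\rfloor,\qquad r=\min(p,q),\qquad \kappa=\begin{cases}1,&k\ge4,\\ \min(p,1+\log n),&k=2,3.\end{cases}$$

Section 2 splits the transport cost over the dyadic intervals $D$ that accumulate at the ends of $(0,1)$. Section 3 then computes $R_{n,k}(\mu)$ for $k\ge4$ in terms of moduli of continuity of $Q$ on these intervals. Only a finite $p$-th moment is assumed, and the constants depend on none of $n,p,k,\mu$. Section 4 supplies the different arguments needed for $k=2,3$.

Section 5 treats the standard rate. Up to a factor $\sqrt2$, $J_p^{1/p}(\mu)$ is the $\ell^p$-norm of the sequence
$$b_D=|D|^{1/2}\,\|Q'\|_{L^p(D)}.$$
We show that, for finite $p$, all $k$-wise independent sequences from $\mu$ have the standard rate if and only if
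$$\sum_D b_D^{\,r}<\infty .$$
Thus the sufficiency of $J_p(\mu)<\infty$ extends down to $k=2\lceil p/2\rceil$ and no further, even among compactly supported log-concave laws. The same criterion holds for $p=\infty$ and $4\le k<\infty$. It shows in passing that the characterization of the standard rate in $W_\infty$ given in [B-L1] needs a correction (Remark 5.4).

Section 6 finds the largest loss caused by limited independence. For $n\ge16$, put $\bar p=\min(p,\log\log n)$ and $\bar r=\min(r,\log\log n)$. Then, up to absolute constants,
$$\sup_\mu\frac{R_{n,k}(\mu)}{R_{n,\infty}(\mu)}\ \asymp\ \kappa\,\sqrt{\bar r/\bar p}\ (\log n)^{1/\bar r-1/\bar p},$$
where $\mu$ ranges over non-degenerate laws with a finite $p$-th moment. An appendix gathers the estimates on sums of $k$-wise independent variables.

Earlier work on dependent samples provides upper-bounds. Pairwise independent samples in a cube are treated for $W_1$ in [B-L2], and mixing sequences in [F-G] and [D-M]. When $p\le q$, the sufficiency of $J_p(\mu)<\infty$ can also be read from Ledoux's bound on $W_p$ by a dual Sobolev norm [L]. Replacing exponential moments by moments of order $q$ is standard [S-S-S], and is combined with chaining for the star discrepancy in [Su].

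Two lines of work are closest to our constructions. Narayanan [N] built pairwise, and later three-wise, independent random walks whose maximum has order $\sqrt n\log n$. Section 4.2 borrows his plan of shifting a Menshov-type harmonic profile at random and cancelling the correlations by a mixture. Lower-bounds on the tails of sums of $k$-wise independent signs were obtained by duality in [B-G-P], [B-S] and [D-I-L-V], and Lemma A.3 is a variant of these. To our knowledge, the criterion for $q<p$, the two-sided bound on $R_{n,k}(\mu)$ and the order of the loss are new.

Throughout, $\mu$ has a finite $p$-th moment, which means bounded support if $p=\infty$. The letters $c,C,n_0$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|_p$ for the norms of $L^p(\mathbb R)$ and $\ell^p$, and $\|\cdot\|_{L^\ell}$ for moments of random variables. The length of an interval $A$ is $|A|$, and $W_p$ abbreviates $W_p(\mu_n,\mu)$.

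## 2 Localization of the Kantorovich distance

This section expresses $W_p$ through a uniform sample and reduces it to contributions of dyadic intervals.

### 2.1 Reduction to uniform samples

Let $\theta_i$ be independent uniform variables, independent of the sample. The variables $U_i=F(X_i-)+\theta_i\,\mu(\{X_i\})$ are uniform and $k$-wise independent, and $X_i=Q(U_i)$ a.s. It is therefore enough to consider images of uniform samples under $Q$.

Let $G_n$ be the empirical distribution function of the $U_i$, and put $\alpha(u)=G_n(u)-u$ and $V=G_n^{-1}$. Let $\nu$ be the inverse measure on $(0,1)$, given by $\nu([s,t))=Q(t)-Q(s)$. For $0<t<1$, the set
$$B_t=\{u\in(0,1):\ u<t\le G_n(u)\ \text{ or }\ G_n(u)<t\le u\}$$
is the left-closed, right-open interval with endpoints $t$ and $V(t)$. Hence $\nu(B_t)=|Q(V(t))-Q(t)|$. Define
$$T_A(t)=\nu(A\cap B_t)\quad(t\in\mathbb R),\qquad Z_A=\|T_A\|_p .$$
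By the quantile representation [B-L1, Theorem 2.10], and since $T_A\ge0$ is additive in $A$,
$$W_p=Z_{(0,1)},\qquad \|(Z_{A_i})_i\|_p\le Z_A\le\sum_iZ_{A_i}\tag{2.1}$$
whenever $A$ is the disjoint union of the $A_i$. The deterministic counterpart of $Z_A$ is
$$\omega_A(h)=\big\|\,t\mapsto\nu(A\cap[t-h,t))\,\big\|_p ,\qquad h\ge0 .$$

**Lemma 2.1.** *Let $A$ be an interval with $\nu(A)<\infty$, and let $U_1,\dots,U_n\in(0,1)$ have an arbitrary joint law.*

*a) The function $\omega_A$ is non-decreasing, and $\omega_A(sh)\le(1+s)\,\omega_A(h)$ for $s\ge0$.*

*b) $h\,\nu(A)\,(|A|+h)^{1/p-1}\le\omega_A(h)\le h^{1/p}\,\nu(A)$ for $h>0$.*

*c) $Z_A\le2\,\omega_A(\sup_A|\alpha|)$.*

*d) If $\mathbb P\{|\alpha(u)|\ge h\}\ge\beta$ for every $u\in A$, then $\mathbb E(Z_A)\ge\frac\beta2\,\omega_A(h)$.*

*Proof.* The function $\omega_A$ is non-decreasing and subadditive, which gives a). The function inside the norm has integral $h\nu(A)$, is bounded by $\nu(A)$, and is supported on an interval of length $|A|+h$. Hölder's inequality gives b). If $|\alpha|\le h$ on $A$, then $A\cap B_t\subset[t-h,t+h)$, whence c).

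For d), let $u\in[t-h,t)$. If $\alpha(u)\ge h$ then $u\in B_t$, and if $\alpha(u)\le-h$ then $u\in B_{t-h}$. Thus
$$\mathbb E\big(T_A(t)+T_A(t-h)\big)\ge\beta\,\nu(A\cap[t-h,t)).$$
Take norms and apply Minkowski's inequality. □

### 2.2 Dyadic blocks

The *blocks* are the intervals $[2^{-j-1},2^{-j})$ and $[1-2^{-j},1-2^{-j-1})$, $j\ge1$, called left and right blocks respectively. For a block $D$, let $D^*\subset(0,1)$ be the concentric interval of twice its length. Sorting the blocks by side and by $j$ modulo 3 gives six classes, within each of which the $D^*$ are disjoint.

Put $m_D=n|D|$, and let $\mathcal D_n$ be the set of blocks with $m_D>1/4$. It has $2\lceil\log_2n\rceil$ elements. Their union is $[t_n,1-t_n)$, where $t_n=2^{-\lceil\log_2n\rceil-1}\le\frac1{2n}$. Define
$$\Omega_D(s)=\omega_D\big(s\sqrt{|D|/n}\,\big),\qquad \tau_n=\big\|\operatorname{dist}\big(X_1,[Q(t_n),Q(1-t_n)]\big)\big\|_{L^p}.$$
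The $\Omega_D$ are localized moduli of continuity of $Q$, with the variable step of Ditzian and Totik [D-T].

Recall that $b_D=|D|^{1/2}\|Q'\|_{L^p(D)}$. The norm means $\nu(D)$ if $p=1$. It is infinite if $p>1$ and $\nu|_D$ is not absolutely continuous.

**Lemma 2.2.** *For $s>0$, we have $\sqrt n\,\Omega_D(s)\le s\,b_D$, and $\sqrt n\,\Omega_D(s)\to s\,b_D$ as $n\to\infty$. Moreover, $\sqrt n\,\tau_n\le C\sup_Db_D$.*

*Proof.* The ratio $\omega_D(h)/h$ is the $L^p$-norm of the convolution of $\nu|_D$ with the uniform density on $(0,h]$. It equals $\nu(D)$ if $p=1$, and it is always at most $\|Q'\|_{L^p(D)}$. As $h\to0$, the convolutions converge weakly to $\nu|_D$. For $p>1$, duality shows that a finite lower limit of their norms forces $\nu|_D$ to have a density, with norm at most that limit. This proves the first two claims. Finally,
$$\tau_n\le\sum_{D\notin\mathcal D_n}(2|D|)^{1/p}\,\nu(D)\le2\sum_{D\notin\mathcal D_n}|D|^{1/2}\,b_D\le\frac C{\sqrt n}\,\sup_Db_D.\qquad\square$$

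For $D\in\mathcal D_n$, put $\xi_D=\sqrt{n/|D|}\,\sup_D|\alpha|$. Let $\chi_D$ be the indicator of the event $\sup_D|\alpha|\le|D|/2$, that is, of $\xi_D\le\sqrt{m_D}/2$. If $k\ge4$, then
$$\|\chi_D\xi_D\|_{L^\ell}\le C\sqrt\ell\qquad\text{for all finite }\ell\in[1,q].\tag{2.2}$$
This follows from Lemma A.1 when $\ell\le m_D$, and from the truncation otherwise.

**Lemma 2.3** (Reduction to the blocks)**.** *For any pairwise independent sample, $W_p\ge\tau_n/4$ a.s., and*
$$\mathbb E(W_p)\le2\tau_n+C\max_{D\in\mathcal D_n}\Omega_D(1)+6\,\mathbb E\,\big\|(\chi_DZ_D)_{D\in\mathcal D_n}\big\|_p .$$

*Proof.* Let $A=(0,t_n)$ and $g(t)=(Q(t_n)-Q(t))^+$, so that $T_A=|g\circ V-g|$ on $(0,1)$. On $(0,1/n)$, the function $g\circ V$ is a constant $x$, while $g$ vanishes on $[t_n,1/n)$. Hence
$$Z_A\ge x\,t_n^{1/p}\qquad\text{and}\qquad Z_A\ge\|g\|_p-x\,t_n^{1/p},$$
so that $W_p\ge\|g\|_p/2$. The same argument at the right end gives the first claim.

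Next, let $A=(0,t_n)\cup[1-t_n,1)$ and $g(t)=\operatorname{dist}(Q(t),[Q(t_n),Q(1-t_n)])$. Then $T_A\le g\circ V+g$. Since each $U_i$ is uniform, $\mathbb E\|g\circ V\|_p\le\|g\|_p=\tau_n$. Thus $\mathbb E(Z_A)\le2\tau_n$.

If $\chi_D=0$, then $\xi_D>\sqrt{m_D}/2>1/4$, and Lemma 2.1 gives
$$Z_D\le2(1+\xi_D)\,\Omega_D(1)\le20\,m_D^{-1/2}\,\xi_D^2\,\Omega_D(1).$$
By Lemma A.1, $\sum_Dm_D^{-1/2}\,\mathbb E(\xi_D^2)\le C\sum_Dm_D^{-1/2}\log^2(2+m_D)\le C$. This accounts for the second term.

If $\chi_D=1$, then $T_D$ is supported on $D^*$. Summing separately over the six classes yields the last term. □

## 3 Two-sided bounds on $R_{n,k}(\mu)$

This section computes the worst mean distance for $k\ge4$. The lower-bound is valid for all $k\ge2$.

### 3.1 Statement and upper-bound

The degree of independence enters through the truncated exponential series
$$e_k(s)=\sum_{0\le i\le k/2}\frac{s^{2i}}{i!},\qquad e_\infty(s)=e^{s^2}.$$
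Let $\varphi(x)=x^p$ for $0\le x<1$ and $\varphi(x)=x$ for $x\ge1$, with $x^\infty=0$ on $[0,1)$. Define
$$\Lambda_{n,k}(\mu)=\inf\bigg\{\lambda>0:\ \sum_{D\in\mathcal D_n}\ \sup_{s\ge1}\ \frac{\varphi(\Omega_D(s)/\lambda)}{e_k(s)}\le1\bigg\}.$$
Since $\varphi(x)\le x$, $\Omega_D(s)\le2s\,\Omega_D(1)$ and $e_k(s)\ge2s$, this quantity is at most $\sum_D\Omega_D(1)$. Orlicz-type expressions of this kind are familiar for vectors with independent coordinates, cf. [G-L-S-W].

**Theorem 3.1** (Two-sided bounds)**.** *Let $1\le p\le\infty$ and $n\ge1$, and let $\mu$ have a finite $p$-th moment. For $4\le k\le\infty$,*
$$c\,\big(\tau_n+\Lambda_{n,k}(\mu)\big)\le R_{n,k}(\mu)\le C\,\big(\tau_n+\Lambda_{n,k}(\mu)\big).$$
*The left inequality also holds for $k=2,3$.*

For $k=2,3$, the right inequality cannot hold with an absolute constant, as Corollary 5.3 will show.

*Proof of the upper-bound.* Fix $\lambda>\Lambda_{n,k}(\mu)$. Taking $s=1$ shows that $\Omega_D(1)\le e\lambda$ for all $D\in\mathcal D_n$.

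Put $\zeta_D=\max(1,\chi_D\xi_D/C_1)$. If the absolute constant $C_1$ is large enough, (2.2) gives
$$\mathbb E\big(e_k(\zeta_D)\big)\le e+\sum_{i\ge0}\big(2eC^2/C_1^2\big)^i\le5 .$$
The variables $Y_D=\Omega_D(\zeta_D)/\lambda$ therefore satisfy $\sum_D\mathbb E(\varphi(Y_D))\le5$. Separating the coordinates that are at least 1 from the others, we get $\|Y\|_p\le1+\sum_D\varphi(Y_D)$. Thus $\mathbb E\|Y\|_p\le6$. By Lemma 2.1, $\chi_DZ_D\le C\lambda Y_D$, and Lemma 2.3 concludes the proof. □

### 3.2 Samples with prescribed deviations

The next construction forces, independently in different blocks, a deviation of about $s_D$ standard units with probability of order $1/e_k(s_D)$ at least.

**Proposition 3.2.** *Let $k\ge2$ and $\mathcal E\subset\mathcal D_n$, and let $1\le s_D\le2\sqrt{m_D}$ for $D\in\mathcal E$. If $\eta_D$ are independent Bernoulli variables with means $1/e_k(s_D)$, then*
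$$R_{n,k}(\mu)\ge c\ \mathbb E\,\big\|(\eta_D\,\Omega_D(s_D))_{D\in\mathcal E}\big\|_p .$$

*Proof.* At the cost of a factor 6, assume that the intervals $D^*$, $D\in\mathcal E$, are disjoint. Write $D^*=D^-\cup D\cup D^+$, where $D^-$ and $D^+$ have length $|D|/2$ and lie to the left and to the right of $D$.

Start from an independent uniform sample $U'$, and let $M_D$ count its points in $D^-\cup D^+$. Each such point has two admissible positions: its own, and its translate in the other interval. Attach a sign to the point, and place it in $D^-$ if the sign is $+1$ and in $D^+$ otherwise. Leave all other points fixed.

With independent fair signs, the resulting sample $U$ would again be independent and uniform. Hence $U$ is $k$-wise independent and uniform whenever, given $U'$, the signs are $k$-wise independent and fair.

Given $U'$, choose the sign vectors of different blocks independently. If $M_D\ge m_D/2$, use the law of Lemma A.3 with $M=M_D$ and $s=s_D/3\le\sqrt{M_D}$. Otherwise use independent signs. Let $S_D$ be the sum of the signs attached to $D$.

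For $u\in D$, the difference $n\alpha(u)-S_D/2$ depends on $U'$ only, and $S_D$ is conditionally symmetric. So, given $U'$ and all the absolute values $|S_{D'}|$, we have $|\alpha(u)|\ge|S_D|/(2n)$ with probability at least $1/2$. Lemma 2.1 d), applied conditionally, together with (2.1) and Jensen's inequality, gives
$$\mathbb E(W_p)\ge\tfrac14\,\mathbb E\,\big\|\big(\omega_D(|S_D|/2n)\big)_D\big\|_p .$$

Given $U'$, the coordinates of this vector are independent. If $M_D\ge m_D/2$, Lemmas A.3 and 2.1 a) show that the coordinate $D$ is at least $c\,\Omega_D(s_D)$ with conditional probability at least $c/e_k(s_D)$. Therefore
$$\mathbb E(W_p)\ge c\,\mathbb E\,\big\|\big(1_{\{M_D\ge m_D/2\}}\,\eta'_D\,\eta_D\,\Omega_D(s_D)\big)_D\big\|_p,$$
where the $\eta'_D$ are independent Bernoulli variables with mean $c$, and $U',\eta',\eta$ are independent.

The variable $M_D$ is binomial with mean $m_D>1/4$, so $\mathbb P\{M_D\ge m_D/2\}\ge1/20$ by the Paley–Zygmund inequality. Jensen's inequality in $(U',\eta')$ completes the proof. □

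*Proof of the lower-bound in Theorem 3.1.* The term $\tau_n$ is covered by Lemma 2.3. Let $0<\lambda<\Lambda_{n,k}(\mu)$, and choose $s_D\ge1$ with
$$\sum_D\varphi(\Omega_D(s_D)/\lambda)/e_k(s_D)>1.$$

We first bring the $s_D$ into the allowed range. If $s>s_*=2\sqrt{m_D}$, Lemma 2.1 b) gives $\Omega_D(s)\le2(s/s_*)^{1/p}\,\Omega_D(s_*)$. Also, $\varphi(K^{1/p}x)\le K\varphi(x)$ for $K\ge1$, and $e_k(s)/s$ increases on $[1,\infty)$. Hence
$$\frac{\varphi(\Omega_D(s)/\lambda)}{e_k(s)}\le\frac{\varphi(2\Omega_D(s_*)/\lambda)}{e_k(s_*)}.$$
Replace $s_D$ by $\min(s_D,2\sqrt{m_D})$, and put $y_D=2\Omega_D(s_D)/\lambda$ and $\pi_D=1/e_k(s_D)$. Then $\sum\pi_D\varphi(y_D)>1$. By Proposition 3.2, it is enough to prove that $\mathbb E\|(\eta_Dy_D)\|_p\ge c$.

Let $S=\sum\eta_D\min(\varphi(y_D),1)$. If $\mathbb E(S)\ge1/2$, then $\mathbb E(S^2)\le3\,(\mathbb E S)^2$, so that $\mathbb P\{S\ge1/4\}\ge1/12$. On this event, $\|(\eta_Dy_D)\|_p\ge1/4$.

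If $\mathbb E(S)<1/2$, the blocks with $y_D\ge1$ satisfy $\sum\pi_D<1/2$ and $\sum\pi_Dy_D>1/2$. Each of them is the only such block with $\eta_D=1$ with probability at least $\pi_D/2$. Therefore $\mathbb E\|(\eta_Dy_D)\|_p\ge1/4$. □

## 4 Pairwise and three-wise independent samples

With second moments alone, the supremum of $\alpha$ over a block costs a logarithm. This section shows that the cost for $W_p$ is at most the factor $\kappa$, and constructs samples that incur it.

### 4.1 A linearized upper-bound

**Proposition 4.1.** *Consider a $k$-wise independent sample, $k\ge2$, and numbers $s_D\ge1$, $D\in\mathcal D_n$. There are random variables $\zeta_D\ge0$, with $\|\zeta_D\|_{L^\ell}\le C\sqrt\ell$ for all finite $\ell\in[1,q]$, such that*
$$\mathbb E(W_p)\le C\kappa\,\Big(\tau_n+\mathbb E\,\big\|\big(\Omega_D(s_D)\,(1+\zeta_D/s_D)\big)_{D\in\mathcal D_n}\big\|_p\Big).$$

The proof rests on a replacement for Lemma 2.1 c).

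**Lemma 4.2.** *Let $1\le p<\infty$ and $h>0$, and let $D$ be a block. There is a non-random probability measure $w$ on $D$ such that*
$$Z_D\le4\,\omega_D(h)\,\big(1+h^{-1}\|\alpha\|_{L^p(w)}\big).$$

*Proof.* In this proof, $\nu$ stands for $\nu|_D$. Put
$$g(u)=\sup_{x\ge0}\frac{\nu([u-x,u+x])}{x+h}.$$
Under $\nu|_{B_t}$, the function $u\mapsto\nu\{v\in B_t:|v-t|\le|u-t|\}$ stochastically dominates the identity on $[0,\nu(B_t)]$ with Lebesgue measure. The set in braces lies between $u$ and $t$. Consequently,
$$\nu(B_t)^p\le p\int_{B_t}g(u)^{p-1}\,(|t-u|+h)^{p-1}\,d\nu(u).$$
For fixed $u$, the set $\{t:u\in B_t\}$ is an interval of length $|\alpha(u)|$ with endpoint $u$. Integrating in $t$ gives
$$Z_D^p\le\int(|\alpha|+h)^p\,g^{p-1}\,d\nu .$$
We take $w$ proportional to $g^{p-1}\nu$. It remains to show that $\int g^{p-1}d\nu\le(4\,\omega_D(h)/h)^p$, which is clear for $p=1$.

For $p>1$, let $f(t)=\nu([t-h,t))/h$, and let $f^*$ be its uncentered maximal function. The Hardy–Littlewood inequality gives $\|f^*\|_p\le\frac{2p}{p-1}\|f\|_p$. Since $\nu([u-x,u+x])\le\int_{u-x}^{u+x+h}f$, we have $g(u)\le2f^*(t)$ for all $t\in(u,u+h]$. Averaging over these $t$ and using Hölder's inequality,
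$$\int g^{p-1}d\nu\le2^{p-1}\int f\,(f^*)^{p-1}\le\Big(\frac{4p}{p-1}\Big)^{p-1}\|f\|_p^p\le4^p\,\|f\|_p^p .$$
Finally, $\|f\|_p=\omega_D(h)/h$. □

*Proof of Proposition 4.1.* By Lemma 2.3, it suffices to arrange that
$$\chi_DZ_D\le4\kappa\,\Omega_D(s_D)(1+\zeta_D/s_D).$$
If $k\ge4$, take $\zeta_D=\chi_D\xi_D$, and use Lemma 2.1 and (2.2). If $k\le3$ and $p\ge1+\log n$, take $\zeta_D=\xi_D/\kappa$, and use Lemmas 2.1 and A.1. In the remaining case, apply Lemma 4.2 with $h=s_D\sqrt{|D|/n}$ and take
$$\zeta_D=p^{-1}\sqrt{n/|D|}\ \|\alpha\|_{L^p(w)}.$$
Its second moment is bounded by Lemma A.2. □

### 4.2 Three-wise independent samples with a logarithmic peak

**Proposition 4.3.** *Let $k\in\{2,3\}$ and $n\ge n_0$, and let $N_0\le n^{1/10}$ be a positive integer. Let $\Delta_1,\dots,\Delta_d\subset[0,1)$ be disjoint non-empty intervals of the form $[a/N_0,b/N_0)$ with integers $a,b$. Denote their half-open middle thirds by $\Delta_i'$. Then*
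$$R_{n,k}(\mu)\ge\frac{c\,\kappa}{\sqrt{nd}}\ \sum_{i=1}^d|\Delta_i|^{1/p-1/2}\,\nu(\Delta_i').$$

We first show that a random perturbation of the density with small covariance can be hidden from all triples of observations. Cut $[0,1)$ into $N\ge2$ equal cells. Let $H$ be the space of functions that are constant on each cell and have integral zero.

**Lemma 4.4.** *Let $n\ge n_0$, and let $N\le n^{1/3}$ divide $n$. Let $\psi$ be a symmetric random element of $H$ such that $|\psi|\le2N$ and $\mathbb E(\langle\psi,f\rangle^2)\le\|f\|_2^2$ for all $f\in H$. Then there are $\beta\in[\frac1{2n},\frac2n]$ and a three-wise independent uniform sample of size $n$ with the following property. With probability $1/4$, it is produced by drawing $\psi$ and then sampling independently from the density $1+\sqrt\beta\,\psi$.*

*Proof.* All the laws below are exchangeable, with densities constant on products of cells. By polarization, such a law is three-wise independent and uniform if
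$$\gamma_j(f)=\mathbb E\big(f(U_1)\cdots f(U_j)\big)=0\qquad(j=1,2,3,\ f\in H).$$

Let $P_1$ put exactly $n/N$ points in each cell, in random order and uniformly within the cells. Under $P_1$, we have $\sum_if(U_i)^j=n\int f^j$ for all $j$. Expanding the powers of $\sum_if(U_i)=0$ gives
$$\gamma_1=0,\qquad\gamma_2=-\frac{\int f^2}{n-1},\qquad\gamma_3=\frac{2\int f^3}{(n-1)(n-2)}.$$
Let $P_2$ choose a cell uniformly, and then sample independently and uniformly from its complement. Under $P_2$,
$$\gamma_j=\frac{(-1)^j\int f^j}{(N-1)^j}.$$
Put $\varepsilon=\frac{2(N-1)^3}{(n-1)(n-2)}$. The mixture $P_0=(P_1+\varepsilon P_2)/(1+\varepsilon)$ has $\gamma_1=\gamma_3=0$ and $\gamma_2=-\beta\int f^2$, where
$$\beta=\frac{n-2N}{(n-1)(n-2)(1+\varepsilon)}\in\Big[\frac1{2n},\frac2n\Big].$$

Diagonalize the covariance of $\psi$ in an orthonormal basis $(f_l)$ of $H$, with eigenvalues $c_l\le1$. Set $\psi'=\sum_l\pm\sqrt{2-c_l}\,f_l$, with independent fair signs. Then $|\psi'|\le\sqrt N\,\|\psi'\|_2\le2N$, and the covariances of $\psi$ and $\psi'$ add up to twice the identity.

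For $n\ge n_0$, both $1+\sqrt\beta\,\psi$ and $1+\sqrt\beta\,\psi'$ are densities. Let $P$ and $P'$ be the laws of conditionally independent samples from them. By symmetry, both have $\gamma_1=\gamma_3=0$, and their values of $\gamma_2$ add up to $2\beta\int f^2$. The law $\frac12P_0+\frac14P+\frac14P'$ is as required. □

*Proof of Proposition 4.3.* Put
$$K=\lfloor\min(e^p,n^{1/10})\rfloor,\qquad H_K=\sum_{l=1}^K\frac1l,\qquad N=3KN_0\le3n^{1/5}.$$
Then $K^{-1/p}H_K\ge c\kappa$. Cut each $\Delta_i$ into $3K$ equal intervals $A_{i,1},\dots,A_{i,3K}$, numbered from left to right. Choose independently and uniformly an index $i\le d$, an index $j\in\{K+1,\dots,2K\}$ and a sign. Set
$$\psi=\pm\frac K3\sqrt{\frac d{|\Delta_i|}}\ \sum_{0<|l|\le K}\frac1l\,1_{A_{i,j+l}} .$$
This function belongs to $H$ and is bounded by $N$.

The classical bound $|\sum_{l\le K}\sin(lx)/l|\le2$ shows that convolution with $(1/l)_{0<|l|\le K}$ has norm at most 4 on $\ell^2(\mathbb Z)$. If $f_{i,j}$ is the mean of $f$ on $A_{i,j}$, it follows that
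$$\mathbb E\big(\langle\psi,f\rangle^2\big)=\sum_i\frac{|\Delta_i|}{81K}\sum_{j=K+1}^{2K}\Big(\sum_{0<|l|\le K}\frac{f_{i,j+l}}l\Big)^2\le\frac{48}{81}\,\|f\|_2^2 .$$
Apply Lemma 4.4 with sample size $n'=N\lfloor n/N\rfloor$, and append $n-n'<N$ independent uniform points.

Condition on the event of probability $1/4$ and on $\psi$. Put $h_i=\frac1{40}H_K\sqrt{d|\Delta_i|/n}$. For $n\ge n_0$, we have $nh_i\ge N+1$ and $h_i\le1/N\le|A_{i,j}|$. For $u\in A_{i,j}$,
$$\sqrt\beta\ \Big|\int_0^u\psi\Big|=\frac19\,H_K\sqrt{\beta d|\Delta_i|}\ \ge\ 3h_i .$$
The number of the first $n'$ points in $(0,u]$ is binomial, and a binomial law has a median within 1 of its mean [K-B]. Hence, with probability at least $1/2$,
$$n|\alpha(u)|\ge3n'h_i-1-N\ge nh_i.$$
By Lemma 2.1 b) and d), the conditional mean of $W_p$ is at least
$$c\,h_i\,\nu(A_{i,j})\,\big(|\Delta_i|/3K\big)^{1/p-1}.$$
Averaging over $i$ and $j$ gives the result. □

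## 5 The standard rate

We now let $n$ tend to infinity. Define
$$J_{p,r}(\mu)=\|(b_D)_D\|_r,$$
where $D$ runs over all blocks. Since $|D|/2\le t(1-t)\le2|D|$ on $D$, the quantities $J_{p,p}(\mu)$ and $J_p^{1/p}(\mu)$ differ by a factor of at most $\sqrt2$.

### 5.1 Necessary and sufficient conditions

**Theorem 5.1** (Characterization of the standard rate)**.** *Let $k\ge2$, and let $\mu$ have a finite $p$-th moment.*

*a) Suppose that $p<\infty$, or that $p=\infty$ and $4\le k<\infty$. Then*
$$c\,J_{p,r}(\mu)\le\liminf_{n\to\infty}\sqrt n\,R_{n,k}(\mu)\le\sup_{n\ge1}\sqrt n\,R_{n,k}(\mu)\le C_{p,k}\,J_{p,r}(\mu),$$
*where $C_{p,k}=C\sqrt r$ for $k\ge4$, and $C_{p,k}=Cp$ for $k=2,3$.*

*b) Suppose that $p=\infty$, $k\in\{2,3\}$ and $\mu$ is non-degenerate. Then*
$$\liminf_{n\to\infty}\frac{\sqrt n}{\log n}\,R_{n,k}(\mu)>0.$$

*c) In case a) with $J_{p,r}(\mu)=\infty$, and in case b), there is a single infinite $k$-wise independent sequence from $\mu$ for which $\limsup_n\sqrt n\,\mathbb E(W_p(\mu_n,\mu))=\infty$.*

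*Proof.* a) Apply Proposition 4.1 with $s_D=1$, bound the $\ell^p$-norm by the $\ell^r$-norm, and use Jensen's inequality and Lemma 2.2. Whenever $r<\infty$, this gives
$$R_{n,k}(\mu)\le C\kappa\sqrt{r/n}\ J_{p,r}(\mu),\tag{5.1}$$
which contains the upper-bound.

For a fixed finite family $\mathcal E$ and fixed $s_D\ge1$, Proposition 3.2 and Lemma 2.2 yield
$$\liminf_{n\to\infty}\sqrt n\,R_{n,k}(\mu)\ge c\,\mathbb E\,\|(\eta_D\,s_D\,b_D)_{D\in\mathcal E}\|_p.\tag{5.2}$$
With $s_D=1$, the right-hand side is at least $c\,\|(b_D)_{D\in\mathcal E}\|_p$. This settles the case $p\le q$, and the case where some $b_D$ is infinite.

Otherwise, discard the blocks with $b_D=0$, and put
$$B=\|(b_D)_{D\in\mathcal E}\|_q,\qquad s_D=B/b_D.$$
Since $e_k(s)\le e\,s^q$ for $s\ge1$, the means of the $\eta_D$ add up to at least $1/e$. So at least one of them equals 1 with probability at least $c$, and the right-hand side of (5.2) is at least $cB$. It remains to let $\mathcal E$ increase.

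b) Apply Proposition 4.3 to one interval with rational endpoints whose middle third has positive $\nu$-measure.

c) If some $b_D$ is infinite, an independent sequence works, by (5.2) with $k=\infty$. Assume now that all $b_D$ are finite, and that $m\ge1$ uniform variables have been constructed.

Let $A=[2^{-j},1-2^{-j})$. Apply a) or b) to the truncation of $\mu$ whose inverse measure is $\nu|_A$. For a suitable $j$ and all large $n$, we obtain a $k$-wise independent uniform sample of size $n$ with $\sqrt n\,\mathbb E(Z_A)\ge m$. Append it, independently, to the first $m$ variables, and mark the quantities of the combined sample with a tilde.

The two empirical distribution functions differ by at most $\varepsilon=m/n$. Hence
$$B_t\subset\tilde B_{t-\varepsilon}\cup\tilde B_{t+\varepsilon}\cup[t-\varepsilon,t+\varepsilon),\qquad Z_A\le2\tilde Z_A+\omega_A(2\varepsilon).$$
As the $b_D$ are finite, $\omega_A(2\varepsilon)=O(1/n)$. For large $n$, it follows that $\sqrt{n+m}\ \mathbb E(W_p(\mu_{n+m},\mu))\ge m/3$. Iterating this step produces the sequence. □

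**Corollary 5.2** (Independence needed for the $J_p$ criterion)**.** *Let $1\le p<\infty$ and $k\ge2$. If $k\ge2\lceil p/2\rceil$, then $J_p(\mu)<\infty$ implies the standard rate for every $k$-wise independent sequence from $\mu$. If $k<2\lceil p/2\rceil$, this implication fails for some compactly supported log-concave $\mu$.*

*Proof.* The first case is $r=p$. In the second, $2\le q<p$. Put $a=\frac12+\frac1p<1$ and $\gamma=1/q$, and define $\mu$ by
$$\frac1{Q'(t)}=I(t)=t^a\,L(t)^\gamma,\qquad L(t)=\log(e/t).$$
The support is bounded because $Q'$ is integrable. Moreover,
$$I''=t^{a-2}L^\gamma\Big[a(a-1)-\frac{(2a-1)\gamma}L+\frac{\gamma(\gamma-1)}{L^2}\Big]<0,$$
so $\mu$ is log-concave (cf. [B-L1, Section 6.1]). On the $j$-th left block, $b_D$ is of order $j^{-1/q}$. On the right blocks, it decays geometrically. Thus $J_p(\mu)<\infty$ and $J_{p,q}(\mu)=\infty$. □

### 5.2 The uniform law and further remarks

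For independent uniform samples, $\mathbb E(W_p)$ has order $1/\sqrt n$ uniformly in $p$ [B-L1, Theorems 3.1 and 4.9]. By (5.1), the upper-bound persists for $k=4$. For $k\le3$ it does not, and the factor $p$ in Theorem 5.1 is optimal.

**Corollary 5.3** (Exact rate for the uniform law)**.** *Let $\mu$ be uniform on $(0,1)$ and $k\in\{2,3\}$. For all $n\ge1$ and $1\le p\le\infty$,*
$$c\,\frac{\min(p,1+\log n)}{\sqrt n}\le R_{n,k}(\mu)\le C\,\frac{\min(p,1+\log n)}{\sqrt n}.$$

*Proof.* Since $b_D\le|D|^{1/2}$, the upper-bound follows from (5.1). For the lower-bound, use Proposition 4.3 with $\Delta_1=[0,1)$ if $n\ge n_0$, and [B-L1, Theorem 3.1] otherwise. □

**Remark 5.4.** Theorem 5.11 and Corollary 5.12 of [B-L1] assert that, for independent samples, the standard rate in $W_\infty$ requires a density bounded away from zero. This condition is sufficient but not necessary. If $F(x)=x^a$ on $[0,1]$ with $1<a<2$, the density vanishes at 0. Yet $b_D\le|D|^{1/a-1/2}$, so Theorem 5.1 gives the standard rate already for $k=4$. The discrepancy comes from formula (5.7) there, where the weight $\sqrt{t(1-t)}$ is lost in the limit $p\to\infty$.

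For independent samples and $p=\infty$, the correct condition is of Chibisov–O'Reilly type (cf. [C-H]):
$$\sum_D\exp(-\lambda^2/b_D^2)\le1/e\qquad\text{for some }0<\lambda<\infty .$$
Indeed, this inequality forces $b_D\le\lambda$, and then $\varphi(sb_D/\lambda)\,e^{-s^2}\le\exp(-\lambda^2/b_D^2)$ for $s\ge1$. Theorem 3.1 and Lemma 2.2 give $\mathbb E(W_\infty)\le C\lambda/\sqrt n$. Conversely, if the sum exceeds $1/e$, then (5.2) with $s_D=\max(1,\lambda/b_D)$ gives $\liminf_n\sqrt n\,\mathbb E(W_\infty)\ge c\lambda$.

**Remark 5.5.** For finite $p$, no four-wise independent sample does much better than an independent one. If $u\in D\in\mathcal D_n$, the variable $n\alpha(u)$ has variance $v\ge m_D/2>1/8$ and fourth moment at most $11v^2$. The Paley–Zygmund inequality, Lemmas 2.1 and 2.3, and Proposition 4.1 then give
$$\mathbb E(W_p)\ge c\,\big(\tau_n+\|(\Omega_D(1))_{D\in\mathcal D_n}\|_p\big)\ge\frac c{\sqrt p}\,R_{n,\infty}(\mu).$$

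The classical random digital nets show that this fails for $k=3$. Index $n=2^d$ points by $x\in\mathbb F_2^d$. Let the $l$-th binary digit of $U_x$ be $\langle a_l,x\rangle+b_l$, with independent uniform $a_l\in\mathbb F_2^d$ and $b_l\in\mathbb F_2$. This uniform sample is three-wise independent. If $T$ is the largest index such that $a_1,\dots,a_T$ are linearly independent, then $W_\infty\le2^{-T}$ and $\mathbb P\{T=l\}\le2^{l-d}$. Hence $\mathbb E(W_\infty)\le(d+1)/n$.

## 6 The largest loss with respect to independent samples

This section compares the worst $k$-wise independent sample with the independent one, at fixed $n$. Let
$$\rho_{n,k}(p)=\sup_\mu\frac{R_{n,k}(\mu)}{R_{n,\infty}(\mu)},$$
where $\mu$ is non-degenerate with a finite $p$-th moment. Put
$$L=\log n,\qquad\bar p=\min(p,\log L),\qquad\bar r=\min(r,\log L),\qquad\Gamma=\sqrt{\bar r/\bar p}\ L^{1/\bar r-1/\bar p}.$$

**Theorem 6.1** (Exact order of the loss)**.** *For all $n\ge16$, $2\le k\le\infty$ and $1\le p\le\infty$,*
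$$c\,\kappa\,\Gamma\le\rho_{n,k}(p)\le C\,\kappa\,\Gamma .$$

For fixed $p$ and fixed finite $k$, the orders as $n\to\infty$ are as follows.

| Range | Order of $\rho_{n,k}(p)$ |
|---|---|
| $p\le q$ | $1$ |
| $q<p<\infty$ | $(\log n)^{1/q-1/p}$ |
| $p=\infty,\ k\ge4$ | $(\log n)^{1/q}/\sqrt{\log\log n}$ |
| $p=\infty,\ k=2,3$ | $(\log n)^{3/2}/\sqrt{\log\log n}$ |

Since $L\ge e^{\bar p}$, we have
$$\Gamma\ge e^{x-1}/\sqrt x\ge1,\qquad x=\bar p/\bar r.\tag{6.1}$$

**Corollary 6.2** (Independence needed for all rates)**.** *For integers $k_n\ge2$, the sequence $\sup_{1\le p\le\infty}\rho_{n,k_n}(p)$, $n\ge16$, is bounded if and only if*
$$\liminf_{n\to\infty}\frac{k_n}{\log\log n}>0.$$

*Proof.* Either $\Gamma=1$, or $\bar r=q\ge k/2$ and $\Gamma\le L^{2/k}$. Under the stated condition, $\Gamma$ is therefore bounded, and $\kappa=1$ for large $n$. For necessity, take $p=\infty$ in (6.1), where $x\ge(\log L)/k$. □

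*Proof of the upper-bound in Theorem 6.1.* Fix $\lambda>\Lambda_{n,\infty}(\mu)$. Number the blocks of $\mathcal D_n$ from 1 to $M$, where $L\le M\le4L$, so that the numbers
$$\varepsilon_i=\sup_{s\ge1}\varphi(\Omega_i(s)/\lambda)\,e^{-s^2}$$
are non-increasing. Then $\sum\varepsilon_i\le1$ and $\varepsilon_i\le1/i$. Put
$$s_i^2=1+\min(\bar p,\log i),\qquad y_i=\Omega_i(s_i)/\lambda .$$
Since $\varphi(y_i)\le e^{s_i^2}\varepsilon_i\le e$, we have $y_i\le e$. If $\bar p=p$, then $\sum(y_i/e)^p\le\sum\varphi(y_i)\le e^{1+p}$. If $\bar p=\log L$, then $\|y\|_{\bar p}\le eM^{1/\bar p}$. In both cases, $\|y\|_{\bar p}\le C$.

Apply Proposition 4.1 with these $s_i$, and put $Y_i=\zeta_i/s_i$. By the lower-bound of Theorem 3.1 for $k=\infty$, and since $\Gamma\ge1$, it is enough to prove that
$$\mathbb E\,\|(y_iY_i)_i\|_{\bar p}\le C\,\Gamma.\tag{6.2}$$

For $i\le e^{\bar r}$, the exponent $\ell=\max(1,\log i)$ is at most $\min(q,s_i^2)$. So $\|Y_i\|_{L^\ell}\le C_0$ for an absolute constant $C_0$, and
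$$\mathbb E\big(Y_i\,1_{\{Y_i>e^2C_0\}}\big)\le e^2C_0\,e^{-2\ell}\le e^2C_0\,i^{-2}.$$
These indices contribute at most $e^2C_0\|y\|_{\bar p}+C\le C$ to (6.2).

For the other indices, $s_i^2\ge\bar r$. Define $v\in[1,\infty]$ by $1/v=1/\bar r-1/\bar p$. By the inequalities of Jensen and Hölder, these indices contribute at most
$$C\sqrt{\bar r}\ \|(y_i/s_i)_{i>e^{\bar r}}\|_{\bar r}\le C\sqrt{\bar r}\ \|(1/s_i)_{i>e^{\bar r}}\|_v .$$
We claim that the last norm is at most $\sqrt{2/\bar p}\,(2M)^{1/v}$, which gives (6.2). This is clear if $\bar p\le2\bar r$. Otherwise $v<2\bar r$. Since $\bar p\le s_i^2+\log(M/i)$,
$$\frac{\bar p}{s_i^2}\le1+\frac{\log(M/i)}{\bar r}\le2\,(M/i)^{1/(2\bar r)}.$$
Hence $\sum_{i>e^{\bar r}}\big(\bar p/(2s_i^2)\big)^{v/2}\le\sum_{i\le M}(M/i)^{1/2}\le2M$, as claimed. □

*Proof of the lower-bound in Theorem 6.1.* The trivial bound $\rho_{n,k}(p)\ge1$ suffices if $n<n_0$, if $p\le2$, or if $k\ge4$ and $q\ge\bar p$. We may thus assume that $n$ is large, $p>2$ and $\bar r=q<\bar p$.

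Define $\mu$ by $Q'(t)=t^{-1/2-1/p}$. Up to an affine map, this is the beta law with parameters $(\frac12-\frac1p)^{-1}$ and 1. For finite $p$, it is the critical case of [B-L1, Corollary 6.15]. All the $b_D$ are at most 1. Proposition 4.1 with $k=\infty$ and $s_D=1$, together with Lemma 2.2, gives
$$R_{n,\infty}(\mu)\le\frac C{\sqrt n}\ \mathbb E\,\|(1+\zeta_D)_{D\in\mathcal D_n}\|_{\bar p}\le C\sqrt{\bar p/n}\ L^{1/\bar p}.\tag{6.3}$$

Let $\mathcal E$ consist of the left blocks of length at least $n^{-1/10}$. Their number $d$ lies between $L/10$ and $L$. On each of them, $Q'\ge\frac12|D|^{-1/2-1/p}$.

If $k\le3$, Proposition 4.3 applied to these blocks gives $R_{n,k}(\mu)\ge c\kappa\sqrt{L/n}$.

If $k\ge4$, define $s>0$ by $e_k(s)=d$. Then $1\le s\le\sqrt d\le\sqrt{m_D}$ for $D\in\mathcal E$, and Lemma 2.1 b) gives $\Omega_D(s)\ge s/(4\sqrt n)$. Proposition 3.2 with $s_D=s$ yields $R_{n,k}(\mu)\ge cs/\sqrt n$. We must have $s^2>q/2$, since otherwise $d\le e^{q/2}\le\sqrt L$. Using $e_k(s)\le z^{-q/2}e^{zs^2}$ with $z=q/(2s^2)<1$, we obtain
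$$s\ge\sqrt{q/(2e)}\ d^{1/q}.$$

In both cases, $R_{n,k}(\mu)\ge c\kappa\sqrt{q/n}\,L^{1/q}$. Comparison with (6.3) finishes the proof. □

# Appendix

## A Sums of $k$-wise independent variables

This appendix contains two chaining bounds in the manner of Rademacher and Menshov, and the lower-bound on tails used in Proposition 3.2.

### A.1 Chaining bounds

**Lemma A.1.** *Let $D\in\mathcal D_n$. If $k\ge2$, then $\|\xi_D\|_{L^2}\le C\log(2+m_D)$. If $k\ge4$, then $\|\xi_D\|_{L^\ell}\le C(\sqrt\ell+\ell/\sqrt{m_D})$ for all finite $\ell\in[1,q]$.*

*Proof.* By symmetry, assume that $D\subset(0,2|D|]$, and write $m=m_D$. Let $\ell\le q$ be even. The number of points in an interval $A$ has the first $\ell$ moments of a binomial law. By Bernstein's inequality, its centered $L^\ell$-norm is at most $C(\sqrt{\ell n|A|}+\ell)$.

Let $i_0\ge0$ be the least integer with $2m2^{-i_0}\le\ell$, and bisect $(0,2|D|]$ down to level $i_0$. By monotonicity of $G_n$, the supremum of $n|\alpha|$ on this interval exceeds its maximum over the grid by at most $\ell$. An initial segment ending at a grid point is a union of at most one interval from each level. Therefore
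$$\sqrt m\,\|\xi_D\|_{L^\ell}\le\ell+C\sum_{i=0}^{i_0}2^{i/\ell}\big(\sqrt{\ell m2^{-i}}+\ell\big)\le C\ell+C\sqrt{\ell m}\ \sum_{i=0}^{i_0}2^{i(1/\ell-1/2)},$$
where we used $\ell<4m2^{-i}$ for $1\le i\le i_0$. The last sum equals $i_0+1$ if $\ell=2$, and it is bounded if $\ell\ge4$. For general $\ell$ in the second claim, round up to an even integer in $[4,q]$. □

**Lemma A.2.** *Let the uniform sample be pairwise independent, let $w$ be a probability measure on a block $D$, and let $1\le p<\infty$. Then $\mathbb E\big(\|\alpha\|_{L^p(w)}^2\big)\le Cp^2|D|/n$.*

*Proof.* We may assume that $p\ge2$. We may also assume that $w$ gives equal weights to points $u_0\le\dots\le u_{2^J-1}$. The general case follows by sampling these points from $w$, independently of $\alpha$, and using the law of large numbers and bounded convergence.

For an index $x$, let $x_i$ be $x$ rounded down to a multiple of $2^{J-i}$. Then
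$$\alpha(u_x)=\alpha(u_0)+\sum_{i=1}^J\big(\alpha(u_{x_i})-\alpha(u_{x_{i-1}})\big).$$
As a function of $x$, the $i$-th term is either zero or one of the increments of $\alpha$ over $2^{i-1}$ non-overlapping subintervals of $D$. Each increment occurs with weight $2^{-i}$. The $L^p(w)$-norm of this term is thus at most $2^{-i/p}$ times the $\ell^2$-norm of the increments. By pairwise independence, the mean square of the latter is at most $|D|/n$. It remains to note that $\mathbb E(\alpha(u_0)^2)\le2|D|/n$ and $\sum_i2^{-i/p}\le Cp$. □

### A.2 Large sums of signs

A bound of the following type, for $k\le(M/9)^{1/3}$ and thresholds above $\sqrt{Mk}$, is Theorem 4 of [D-I-L-V]. We need the full range of $k$. The proof uses the hypercontractive inequality $\|f\|_{L^2}\le e^k\|f\|_{L^1}$, valid for polynomials of degree at most $k$ under the uniform measure on $\{-1,1\}^M$ [O, Theorem 9.22].

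**Lemma A.3.** *Let $2\le k\le\infty$, $M\ge1$ and $0<s\le\sqrt M$. There is a vector of $M$ fair, $k$-wise independent signs, whose law is invariant under a global change of sign, and whose sum $S$ satisfies*
$$\mathbb P\big\{|S|\ge c\,s\sqrt M\big\}\ge\frac c{e_k(s)}.$$

*Proof.* Let $P$ be the uniform measure on the cube, and put $\sigma=e^{-2}s$ and $d=\lfloor k/2\rfloor$. If $\sigma<4$, then $P$ works, because $P\{|S|\ge\sqrt M/2\}\ge3/16$ by the Paley–Zygmund inequality.

Let $\sigma\ge4$. Let $P_\pm$ be the product measures with coordinate means $\pm\sigma/\sqrt M$, and put $P'=(P_++P_-)/2$. By Chebyshev's inequality, the event $B=\{|S|\ge\sigma\sqrt M/2\}$ satisfies $P_\pm(B)\ge3/4$.

*Case 1: $\sigma^2\le d$.* The Cauchy–Schwarz inequality gives
$$P_+(B)^2\le(1+\sigma^2/M)^M\,P(B)\le e^{\sigma^2}P(B).$$
With $i=\lceil\sigma^2\rceil\le d$, we have $e_k(s)\ge(s^2/i)^i\ge e^{\sigma^2}$. So $P$ works again.

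*Case 2: $\sigma^2>d$.* Under $P'$, a product of $j$ distinct coordinates has mean $(\sigma/\sqrt M)^j$ for even $j$, and mean 0 for odd $j$. For $f$ of degree at most $k$, it follows that
$$\Big|\int f\,dP'\Big|\le\Big(\sum_{i\le d}\frac{\sigma^{4i}}{(2i)!}\Big)^{1/2}\|f\|_{L^2(P)}\le e^k\,e_k(\sigma)\,\|f\|_{L^1(P)}.$$
The terms of $e_k(\sigma)$ increase, so
$$e^k\,e_k(\sigma)\le e^{3d}\,(d+1)\,\frac{\sigma^{2d}}{d!}\le\frac{s^{2d}}{d!}\le e_k(s).$$
By the Hahn–Banach theorem, there is a function $g$ with $|g|\le e_k(s)$ such that $\int f\,dP'=\int fg\,dP$ for all these $f$. The measure
$$\Big(1-\frac g{e_k(s)}\Big)P+\frac1{e_k(s)}\,P'$$
is non-negative and agrees with $P$ on polynomials of degree at most $k$. It is thus the law of $k$-wise independent fair signs, and it gives $B$ probability at least $3/(4e_k(s))$. Multiplying all coordinates by one independent fair sign provides the symmetry. □
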